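# Volume growth and depth of minimum Steiner trees on the random complete graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity algorithm for the minimum weight Steiner tree searches among trees of bounded depth. We ask how deep the unconstrained optimum is, on the complete graph with $N$ vertices, independent exponential weights and any fixed positive fraction of terminals. With high probability its depth lies between $N^{1/9}/\log N$ and $N^{13/15}\log N$. For each $r\le N^{1/9}/\sqrt{\log N}$, a typical ball of radius $r$ has size between order $r^{5/3}$ and order $r^3$, in probability. The ball estimates hold for all trees whose weight is within a small constant times $r^{-6}$ of the minimum. The exponent $3$ is attained when all vertices are terminals. The proof does not assume replica symmetry.

---

The Steiner problem asks for the lightest tree that contains a given set of terminals in a weighted graph. Bayati, Borgs, Braunstein, Chayes, Ramezanpour and Zecchina [1] made it accessible to the cavity method by giving each node a pointer to its parent and a depth of at most $D$. On random complete graphs they found that $D\sim\log\log N$ gives nearly optimal weight, although the minimum spanning tree is far deeper. How deep, then, is the minimum *Steiner* tree? Equivalently, how large must $D$ be before their representation contains the true optimum?

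When all vertices are terminals, the tree is well understood. Its weight tends to $\zeta(3)$ in probability [2], its diameter has order $N^{1/3}$ [3], and its scaling limit has dimension $3$ [4]. In its local limit, balls of radius $r$ have size $r^{3+o(1)}$ [5,6] and mean size asymptotic to $r^3/36$ [7]. These geometric results rest on the algorithms of Kruskal and Prim, which do not solve the Steiner problem.

For Steiner trees, the results known to us concern the weight. It is known asymptotically for $o(N)$ terminals [8]. For a fixed fraction of terminals, Angel, Flaxman and Wilson [9] showed that the depth bound $\log_2\log N+\Delta$ raises the expected weight by $O(\Delta^{-1/2})$ for large $\Delta$. Read [10] suggested that Steiner and spanning trees share a universality class in finite dimensions. We know of no earlier polynomial lower bound on the depth when the terminals form a fixed fraction smaller than one.

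Here we bound the depth and the volume growth without determining the optimum. The complete graph on $N$ vertices has independent exponential weights of mean $1$. A set $R$ of $K\ge\alpha N$ terminals, including a root $o$, is chosen independently of the weights, where $\alpha\in(0,1]$ is fixed. A Steiner tree is any subtree $T$ containing $R$. We write $c(T)$ for its weight and $B_T(v,r)$ for the set of vertices within $r$ edges of $v$ in $T$. Let $W$ be the minimum weight, and $W_D$ the minimum over trees of depth at most $D$.

**Theorem 1.** *For every $\varepsilon>0$ there is $A=A(\alpha,\varepsilon)\ge1$ such that the following holds for large $N$ and each integer $1\le r\le N^{1/9}/\sqrt{\log N}$. With probability at least $1-\varepsilon$, every Steiner tree with $c(T)\le W+1/(Ar^6)$ satisfies*
$$r^{5/3}/A\le |B_T(v,r)|\le Ar^3$$
*for all but at most $\varepsilon N$ of its vertices $v$.*

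By [5,6], the exponent $3$ cannot be lowered at $\alpha=1$.

**Theorem 2.** *With probability tending to one, the minimum Steiner tree has depth between $N^{1/9}/\log N$ and $N^{13/15}\log N$.*

Thus, with high probability, a polylogarithmic depth bound excludes the optimum. Theorem 1 also complements the upper bound of [9] by a power-law lower bound.

**Corollary 3.** *For every $\varepsilon>0$ there is $A'=A'(\alpha,\varepsilon)$ such that, for large $N$ and $D=\lfloor\log_2\log N\rfloor+\Delta$ with integer $1\le\Delta\le N^{1/9}/\log N$, we have $W_D-W\ge1/(A'\Delta^6)$ with probability at least $1-\varepsilon$.*

The proof keeps the pointers of [1] but drops the depths, so that cycles are allowed. This is a finite analogue of the wired boundary condition used for spanning trees [5,11]. We then remove one edge at a time, as is usual in the cavity and objective methods [11]. Only the *ranks* of the cavity fields are needed to show that pointers rarely land in small sets. This bound survives a tilt of the Gibbs measure towards any chosen shape, and a free energy estimate carries it over to all nearly optimal trees.

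***The model.*** Give each pair of vertices parallel edges whose weights form a Poisson process of rate $1$ on $(0,\infty)$. Call this multigraph $G$. Keeping the lightest edge of each pair gives the original instance, with the same $W$. By symmetry we may take $R$ uniform among the $K$-sets containing $o$. The average over $G$ and $R$ is denoted by $\mathbb E$, or by $\mathbb E_K$ when $K$ matters.

A *pointer map* $\omega$ is a set of vertices, some of which point to another vertex $p(v)$ of the set. Its graph has one edge $\{v,p(v)\}$ for each pointer. We write $\omega^a$ for $\omega$ with the pointer of $a$ erased. Sums involving $\omega^a$ run over the vertices $a$ that have a pointer.

A *configuration* is a pointer map containing $R$ in which exactly the vertices other than $o$ point, together with a distinct edge of $G$ realizing each pointer. Its weight $c(\omega)$ is the total weight of these edges. Its components are one tree, containing $o$, and some number $\kappa(\omega)$ of components with one cycle each. Steiner trees are configurations with $\kappa=0$. A configuration *free at* a list $X$ of terminals is defined in the same way, except that the members of $X$ do not point.

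A *tilt* is a function $U\ge0$ of pointer maps satisfying $|U(\omega)-U(\omega^a)|\le1$. For $\beta>0$ put
$$Z_X(G)=\sum_{\omega\text{ free at }X}\mathrm e^{-\beta c(\omega)+U(\omega)},\qquad Z=Z_\emptyset .$$
These sums are almost surely finite. We set $Z_X=0$ if $X$ contains $o$ or a repetition. The Gibbs averages associated with $Z$ and $Z_a$ are $\langle\cdot\rangle$ and $\langle\cdot\rangle_a$.

Throughout, $N$ is large. The constants in $\lesssim$ and $\asymp$, and those called $C,C_1,\dots$, depend only on $\alpha$. In particular they do not depend on $\beta$, $U$ or $K\ge\alpha N$.

We use the Mecke formula [12]. For $h\ge0$,
$$\mathbb E\sum_{e\in G}h(G-e,e)=\sum_{\{a,b\}}\int_0^\infty\mathbb E\,h\big(G,(\{a,b\},t)\big)\,dt .$$
The corresponding formula, with two sums and two integrals, holds for ordered pairs of distinct edges.

Steiner nodes are handled by a single comparison. Let $I$ be the set of vertices $a$ such that both $a$ and $p(a)$ are terminals. For any function $f\ge0$ of a pointer map and one of its pointing vertices,
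$$\mathbb E_K\Big\langle\sum_a f(\omega,a)\Big\rangle\le\frac2{\alpha^2}\sum_{i=0}^2\mathbb E_{K+i}\Big\langle\sum_{a\in I}f(\omega,a)\Big\rangle, \tag{1}$$
where terms with $K+i>N$ are omitted.

To prove (1), replace $R$ by $R'=R\cup\{a,p(a)\}$. The configuration $\omega$ remains allowed and $Z$ does not increase, so the Gibbs probability of $\omega$ does not decrease. Given $\omega$, $a$ and a set $R'$ of size $K+i$, there are at most two choices of $R$. Finally, the ratio of the probabilities of $R$ and $R'$ is $\binom{N-1}{K+i-1}/\binom{N-1}{K-1}\le\alpha^{-2}$.

***Cavity inequalities.*** Add to $G$ an edge $e$ of weight $t$ between terminals $a$ and $b$. It is unused, or carries the pointer of $a$, or carries the pointer of $b$. Erasing a pointer changes $U$ by at most one, so
$$Z_X(G+e)\asymp Z_X(G)+\mathrm e^{-\beta t}\big(Z_{Xa}(G)+Z_{Xb}(G)\big). \tag{2}$$
The term in which $a$ points does not depend on $b$. This is what we gain by allowing cycles.

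Put $x_a=Z_a/Z$ and $\varphi(x)=\beta^{-1}\log(1+x)$, and define the cavity field $g_a=\varphi(x_a)$. We have
$$\int_0^\infty\frac{\mathrm e^{-\beta t}\,dt}{1+x\mathrm e^{-\beta t}}=\frac{\varphi(x)}x .$$
Hence (2) and the Mecke formula give, for $f\ge0$,
$$\mathbb E\Big\langle\sum_{a\in I}f(\omega^a,a,p(a))\Big\rangle\asymp\mathbb E\sum_{a\in R\setminus\{o\}}\ \sum_{b\in R\setminus\{a\}}k_{ab}\,\langle f(\cdot,a,b)\rangle_a, \tag{3}$$
where
$$k_{ab}=\frac{x_a}{x_a+x_b}\,\varphi(x_a+x_b).$$
In (3), $f$ may also depend on $R$ and on a multigraph. That multigraph is $G$ minus the edge of $a$ on the left, and $G$ on the right. Since $\varphi(x)/x$ decreases, $k_{ab}\le g_a$. Since $\varphi$ increases, $k_{ab}\ge g_a/2$ whenever $x_b\le x_a$.

Rank the terminals by increasing $x_a$, breaking ties by label. Let $\rho(a)\in\{0,\dots,K-1\}$ be the rank, so that $\rho(o)=0$. Apply (3) to a function $\phi\ge0$ that does not depend on $b$, and keep only the terms with $\rho(b)<\rho(a)$. This gives
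$$\mathbb E\sum_{a\in R\setminus\{o\}}\rho(a)\,g_a\langle\phi(\cdot,a)\rangle_a\lesssim\mathbb E\Big\langle\sum_{a\in I}\phi(\omega^a,a)\Big\rangle. \tag{4}$$
In particular $\mathbb E\sum_a\rho(a)g_a\lesssim N$. Because $g_a$ is nondecreasing in the rank, for every $u>0$ we have
$$\sum_{\rho(a)\le u}g_a\le\frac u{K-1}\sum_ag_a\le\frac{2u}{K(K-1)}\sum_a\rho(a)g_a .$$
Therefore
$$\mathbb E\sum_{\rho(a)\le u}g_a\lesssim u/N. \tag{5}$$

**Lemma 4.** *Let $f(F,a,b)\ge0$ be a function of a pointer map $F$ and two vertices, and put $\phi(F,a)=\sum_bf(F,a,b)$. Suppose that, for every pointer map $\omega$, the numbers $\phi(\omega^a,a)$ are at most $M_1$ and have sum at most $M_2$. Then*
$$\mathbb E\Big\langle\sum_af(\omega^a,a,p(a))\Big\rangle\lesssim\sqrt{M_1M_2/N}.$$

*Proof.* By (1) it suffices to bound the sum over $a\in I$. By (3), its mean is $\lesssim\mathbb E\sum_ag_a\langle\phi(\cdot,a)\rangle_a$. Ranks at most $u$ contribute $\lesssim M_1u/N$ by (5). Larger ranks contribute $\lesssim M_2/u$ by (4). Take $u=\sqrt{NM_2/M_1}$. ∎

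As a first application we count cycles. Set $f(F,a,b)=1/(j+1)$ if $a$ has no pointer in $F$, $p^j(b)=a$ with $j\ge1$, and the component of $a$ has at most $N^{2/3}$ vertices. Otherwise set $f=0$. Each cycle of $\omega$ in a component of at most that size contributes $1$ to $\sum_af(\omega^a,a,p(a))$.

We may take $M_1=N^{2/3}$. Since $b$ and $j$ determine $a$, we may take $M_2=N\log N$. There are at most $N^{1/3}$ larger components, so
$$\mathbb E\langle\kappa\rangle\lesssim N^{1/3}\log N. \tag{6}$$

***From the Gibbs measure to nearly optimal trees.*** If some nearly optimal tree had a large value of $U$, the tilted measure would detect it. The next lemma makes this precise.

**Lemma 5.** *Let $U$ be a tilt and let $m\ge N^{2/3}\log N$. Suppose that the measure with tilt $U$ and $\beta=N^2/m$ satisfies $\mathbb E\langle U\rangle\le m$. Then for $\lambda\ge1$, with probability at least $1-C/\lambda-o(1)$, every Steiner tree with $c(T)\le W+(m/N)^2$ has $U(T)\le\lambda m$. The $o(1)$ term depends only on $N$.*

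*Proof.* Janson [13] proved that the largest weighted distance between two vertices is $(3+o(1))\log N/N$ in probability. We may therefore assume that it is at most $\delta=4\log N/N$. Joining each cyclic component to the root then shows that $c(\omega)\ge W-\delta\kappa(\omega)$ for every configuration.

Let $H$ be the entropy of the Gibbs measure. Every Steiner tree satisfies
$$U(T)-\beta c(T)\le\log Z=\langle U\rangle-\beta\langle c\rangle+H .$$
For the trees in the statement it follows that
$$U(T)\le m+\langle U\rangle+\beta\delta\langle\kappa\rangle+H. \tag{7}$$

A configuration is determined by its edge set and an orientation of each cycle. Thus
$$H\le\sum_e\eta(\mu_e)+\langle\kappa\rangle\log2,$$
where $\mu_e$ is the Gibbs probability that $e$ is used and $\eta$ is the binary entropy. For an edge of weight $t$ we have $\mu_e=(1+\mathrm e^{\beta(t-t_0)})^{-1}$, where $t_0$ depends only on $G-e$, $R$ and the endpoints of $e$. By the Mecke formula,
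$$\mathbb E\sum_e\eta(\mu_e)\le\frac1\beta\binom N2\int_{\mathbb R}\eta\Big(\frac1{1+\mathrm e^s}\Big)\,ds\lesssim m .$$
By (6), $\mathbb E\langle\kappa\rangle\lesssim m$ and
$$\beta\delta\,\mathbb E\langle\kappa\rangle\lesssim N^{4/3}(\log N)^2/m\le m .$$
The right side of (7) is therefore a nonnegative variable of mean $\lesssim m$, and it does not depend on $T$. Markov's inequality finishes the proof. ∎

***Growth is at most cubic.*** An *$\ell$-cell* of a pointer map is a subtree of its graph with diameter at most $\ell$. For $\ell,L\ge1$ define
$$U(\omega)=\max\sum_S\Big(\frac{|S|}L-1\Big),$$
where the maximum is over families of vertex-disjoint $\ell$-cells, including the empty family. Erasing a pointer cannot increase $U$. It splits at most one cell of a family in two, which lowers the sum by one. So $U$ is a tilt.

Let $\sigma_\omega(v)$ be the number of vertices $w$ with $p^j(w)=v$ for some $0\le j\le\ell$. Every pointer map satisfies $\sum_v\sigma_\omega(v)\le2\ell N$. Put
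$$f(F,a,b)=\min\{\sigma_F(a),L\}\;\mathbf 1\{\sigma_F(b)\ge L/2\}.$$
We claim that
$$L\,U(\omega)\le\frac{2\ell N}L+\sum_af(\omega^a,a,p(a)). \tag{8}$$

The edges of a cell $S$ are the pointers of $|S|-1$ distinct vertices, so they are all directed towards the remaining vertex. Let $\tau(v)$ count the descendants of $v$ in $S$, including $v$, and put $\bar\tau=\min\{\tau,L\}$. By telescoping,
$$|S|-L\le\sum_{v\in S}\Big[1+\sum_{a\text{ child of }v\text{ in }S}\bar\tau(a)-\bar\tau(v)\Big].$$
The bracket vanishes if $\tau(v)\le L$. If $\tau(v)>L$, the term of one largest child is at most $\bar\tau(v)$. Every other child $a$ has $\tau(a)\le\tau(v)/2$. Erasing its pointer leaves at least $L/2$ descendants of $v$, so $\bar\tau(a)\le f(\omega^a,a,v)$.

Now sum over disjoint cells. Since $\tau(v)\le\sigma_\omega(v)$, at most $2\ell N/L$ vertices have $\tau(v)>L$. This proves (8).

At most $4\ell N/L$ vertices $b$ have $\sigma_F(b)\ge L/2$. Also $\sigma_{\omega^a}(a)\le\sigma_\omega(a)$. Lemma 4 therefore applies with $M_1=4\ell N$ and $M_2=8\ell^2N^2/L$. Together with (8), it gives
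$$\mathbb E\langle U\rangle\le m:=C_1\frac NL\sqrt{\frac{\ell^3}L}\qquad\text{for every }\beta. \tag{9}$$

*Proof of the upper bound in Theorem 1.* Take $\ell=4r$ and $L=\Lambda\ell^3$, with $\Lambda$ a large constant. In the stated range of $r$, and for large $N$,
$$m=C_1N\Lambda^{-3/2}\ell^{-3}\ge N^{2/3}\log N .$$
Fix $\lambda$ so that Lemma 5 fails with probability at most $\varepsilon/2$. Outside that event, every tree with $c(T)\le W+C_1^2\Lambda^{-3}\ell^{-6}$ satisfies
$$L\,U(T)\le\lambda C_1N/\sqrt\Lambda .$$

Let $X$ be the set of vertices with $|B_T(v,r)|\ge2L$. Choose a maximal set of centres in $X$ at mutual distances greater than $2r$. Assign each vertex within distance $2r$ of the centres to its nearest centre, breaking ties by label. The resulting classes are disjoint $\ell$-cells that cover $X$. Each contains the ball of radius $r$ about its centre, so it has at least $2L$ vertices. Hence
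$$|X|\le\sum_S|S|\le2\sum_S(|S|-L)\le2L\,U(T).$$
This is at most $\varepsilon N/2$ when $\Lambda$ is large. ∎

***Growth is faster than linear.*** For the opposite bound we show that long chains of pointers must merge. Let $V_j(\omega)$ be the set of vertices of the form $p^j(w)$, and put $n_j=|V_j|$. These sets decrease with $j$. If $s(z)$ vertices of $V_j$ point to $z$, then
$$\sum_z(s(z)-1)_+=|V_j\setminus\{o\}|-n_{j+1}\le n_j-n_{j+1}. \tag{10}$$

**Lemma 6.** *For every tilt, every $\beta>0$ and $1\le j\le N^{1/3}$, we have $\mathbb E\langle n_j\rangle\lesssim Nj^{-2/3}$.*

*Proof.* Fix any $j\ge1$. Put $\gamma_j=\mathbb E\langle n_j-n_{j+1}\rangle$ and
$$I_j=\{a\in I:a\in V_j(\omega^a)\}.$$
Suppose that $a\in I$ points to $b$ along the edge $e$. Compute the ranks in $G-e$, and define
$$\Gamma_a=\big\{z\in R\setminus\{a\}:\rho(z)\le\max\{\rho(a),\rho(b)\}\big\}.$$
Then $|\Gamma_a|=\max\{\rho(a),\rho(b)\}$. By (3) and (5), for $u\ge1$,
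$$\mathbb E\big\langle\#\{a\in I:|\Gamma_a|\le u\}\big\rangle\lesssim u^2/N. \tag{11}$$

Let $I_{j,u}=\{a\in I_j:u<|\Gamma_a|\le2u\}$. Call a triple $(a,a',z)$ *admissible* if

- $a$ and $a'$ are distinct members of $I_{j,u}$;
- $z\in\Gamma_a\cap\Gamma_{a'}$;
- $a,a'\in V_j(F)$, where $F$ is $\omega$ with the pointers of $a$ and $a'$ erased.

Write $d_F(z)$ for the number of pointers into $z$ in $F$, and set
$$Q=\sum_{(a,a',z)\text{ admissible}}\frac1{2+d_F(z)} .$$

We first bound $Q$ from below. Let $Y_z=\#\{a\in I_{j,u}:z\in\Gamma_a\}$ and $Y=\sum_zY_z$, so that $Y\ge u|I_{j,u}|$. The third condition can fail only if one of $a,a'$ is reached from the other within $j$ steps. For each $z$ this excludes at most $2jY_z$ ordered pairs. Since $d_F\le d_\omega$ and $\sum_z(2+d_\omega(z))\le3N$, the Cauchy–Schwarz inequality gives
$$Q\ge\sum_z\frac{Y_z^2-(2j+1)Y_z}{2+d_\omega(z)}\ge\frac{Y^2}{3N}-2jY. \tag{12}$$

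To bound $Q$ from above, we redirect both pointers to $z$. Apply the Mecke formula to their edges $e=(\{a,b\},t)$ and $e'=(\{a',b'\},t')$. It expresses $\mathbb E\langle Q\rangle$ as the expectation of an integral over $t,t'$ and a sum over $a,a',z,b,b'$ and configurations $F$ of $G$ free at $a,a'$. An admissible term equals the Gibbs probability of $F+e+e'$ in $G+e+e'$, divided by $2+d_F(z)$.

Let $\tilde e=(\{a,z\},t)$ and $\tilde e'=(\{a',z\},t')$, noting that $z\ne a,a'$. Put $y=\mathrm e^{-\beta t}$ and $y'=\mathrm e^{-\beta t'}$. Two applications of (2) give
$$\begin{aligned}Z(G+\tilde e+\tilde e')\asymp{}&\big[Z+yZ_a+y'Z_{a'}+yy'Z_{aa'}\big]\\&+y\big[Z_z+y'Z_{za'}\big]+y'\big[Z_z+yZ_{za}\big],\end{aligned}$$
with the right side evaluated in $G$. By (2), the first bracket is $\lesssim Z(G+e+e')$. For the second term, $z\in\Gamma_a$ gives
$$\begin{aligned}y\big[Z_z+y'Z_{za'}\big]&\lesssim y\,Z_z(G+e')\\&\le y\big(Z_a(G+e')+Z_b(G+e')\big)\lesssim Z(G+e+e').\end{aligned}$$
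The third term is bounded in the same way, using $z\in\Gamma_{a'}$.

Redirecting preserves $c$ and changes $U$ by at most $4$. The Gibbs probability of $F+e+e'$ in $G+e+e'$ is therefore $\lesssim$ that of $F+\tilde e+\tilde e'$ in $G+\tilde e+\tilde e'$. The latter does not depend on $b$ or $b'$.

There are at most $N$ choices of $b'$. Once $b'$ is chosen, the ranks in $G+e'$ are fixed, and the condition $\rho(b)\le2u$ leaves at most $3u$ choices of $b$. We sum over these choices and apply the Mecke formula in reverse to $\tilde e,\tilde e'$. In the redirected configuration, $a$ and $a'$ lie in $V_j$, and $z$ receives $2+d_F(z)$ pointers. Using $s(z)\le d_\omega(z)$ and (10), we get
$$\mathbb E\langle Q\rangle\lesssim Nu\,\mathbb E\Big\langle\sum_{z:\,s(z)\ge2}\frac{s(z)(s(z)-1)}{d_\omega(z)}\Big\rangle\le Nu\,\gamma_j. \tag{13}$$

By (12), (13) and Jensen's inequality, $\mathbb E\langle Y\rangle\lesssim jN+N\sqrt{u\gamma_j}$. Divide by $u$, sum over the scales $u,2u,4u,\dots$, and add (11). The result is
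$$\mathbb E\langle|I_j|\rangle\lesssim\frac{u^2}N+\frac{jN}u+N\sqrt{\frac{\gamma_j}u}. \tag{14}$$

It remains to return to $n_j$. If $a\ne o$ belongs to $V_j(\omega)$ but not to $V_j(\omega^a)$, then $a$ lies on a cycle of length at most $j$. So (1) yields
$$\mathbb E_K\langle n_j\rangle\lesssim1+j\,\mathbb E_K\langle\kappa\rangle+\sum_{i=0}^2\mathbb E_{K+i}\langle|I_j|\rangle. \tag{15}$$

Let $\nu_J=\max_{\alpha N\le K\le N}\mathbb E_K\langle n_J\rangle$, and let $J\le N^{1/3}$. Given $K$, the values of $\gamma_j$ for $K$, $K+1$ and $K+2$ terminals have total at most $3\nu_J$ over $J\le j<2J$. Choose $j$ in this range for which each of them is at most $3\nu_J/J$.

Apply (14) with $u=NJ^{-1/3}$, and insert it and (6) in (15). The terms $J^{4/3}$ and $JN^{1/3}\log N$ are both $\lesssim NJ^{-2/3}$. Since $n_{2J}\le n_j$, we obtain
$$\nu_{2J}\lesssim NJ^{-2/3}+\sqrt{NJ^{-2/3}\,\nu_J}.$$
Thus $\theta_J=\nu_JJ^{2/3}/N$ satisfies $\theta_1\le1$ and $\theta_{2J}\le C(1+\sqrt{\theta_J})$. It stays bounded along powers of two, and monotonicity of $n_j$ gives the lemma. ∎

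Now let $U(\omega)$ be the least number of $r$-cells that partition the vertices of $\omega$. Erasing a pointer raises this number by zero or one, so $U$ is a tilt.

For $r\ge4$ put $j=\lfloor r/4\rfloor$. Erase one pointer on each cycle of a configuration, which leaves $\kappa+1$ rooted trees. As long as possible, choose a vertex whose remaining descendants form a tree of height exactly $2j$, and remove that tree. Each removed tree is an $r$-cell containing at least $j$ vertices of $V_j$. What remains is at most $\kappa+1$ trees of height less than $2j$. Hence $U\le n_j/j+\kappa+1$.

Lemma 6 and (6) now give
$$\mathbb E\langle U\rangle\le m:=C_2Nr^{-5/3}\qquad(1\le r\le N^{1/3}), \tag{16}$$
with $C_2\ge1$. The case $r<4$ is trivial. Lemma 5 applies to this $m$ whenever $r\le N^{1/5}/(\log N)^{3/5}$.

*Proof of the lower bound in Theorem 1.* Fix $\lambda$ as before. With probability at least $1-\varepsilon/2$, every tree with $c(T)\le W+r^{-10/3}$ has a partition into at most $\lambda m$ cells of diameter at most $r$. The cells with fewer than
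$$\frac{\varepsilon N}{2\lambda m}=\frac{\varepsilon\,r^{5/3}}{2\lambda C_2}$$
vertices cover at most $\varepsilon N/2$ vertices in total. Each ball $B_T(v,r)$ contains the cell of $v$. Together with the upper bound, this proves Theorem 1 for a large enough $A$. ∎

***Depth and its price.*** Both remaining statements follow from these estimates.

*Proof of Theorem 2.* Suppose that the optimum has depth at most $N^{1/9}/\log N$, and put $r=\lceil2N^{1/9}/\log N\rceil$. Then every ball of radius $r$ is the whole tree, which has at least $\alpha N$ vertices. Since $r^3=o(N)$, Theorem 1 shows that this has probability at most $\varepsilon$ for large $N$, for every $0<\varepsilon<\alpha$.

For the upper bound, apply (16) and Lemma 5 with $r=\lfloor N^{1/5}/(\log N)^{3/5}\rfloor$ and $\lambda=\sqrt{\log N}$. A path in a tree meets an $r$-cell in at most $r+1$ vertices. So, with probability tending to one, the depth is at most
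$$(r+1)\lambda m\lesssim N^{13/15}(\log N)^{9/10}.\qquad∎$$

*Proof of Corollary 3.* We first show that a light tree has few vertices near its root. The recursion for level sizes is the one underlying [9], and we prove the rough form that we need.

Fix a set of $s$ vertices and an integer $q\ge4s\log(\mathrm eN/s)$, and put $t=q/(2\mathrm e^2sN)$. The number of edges of weight at most $t$ that touch the set is Poisson, with mean at most $q/(2\mathrm e^2)$. It reaches $q/2$ with probability at most $\mathrm e^{-q/2}$. There are at most $(\mathrm eN/s)^s\le\mathrm e^{q/4}$ such sets, and necessarily $s\le q$ and $q\ge4\log N$. The union bound is $\sum_{q\ge4\log N}q\,\mathrm e^{-q/4}=o(1)$. So with high probability, for all such $s$ and $q$, any $q$ edges touching a set of $s$ vertices have total weight at least $q^2/(4\mathrm e^2sN)$.

Consider a tree of weight at most $3$, and let $s_i$ be its number of vertices at depth at most $i$. These vertices are touched by $q=s_{i+1}-1$ edges of the tree. Either $q<4s_i\log(\mathrm eN/s_i)$ or $q^2\le12\mathrm e^2s_iN$. In both cases $s_{i+1}\le C_3\sqrt{s_iN}$, with $C_3\ge1$. By induction,
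$$s_i\le C_3^2N^{1-2^{-i}}.$$

Let $k$ be a large integer constant, and take $i=\max\{0,\lfloor\log_2\log N\rfloor-\Delta-k\}$. Then
$$s_i\le\max\{1,\;C_3^2N\exp(-2^{\Delta+k})\}.$$
If the tree has depth at most $D$, deleting the edges between vertices of depth at most $i$ leaves $s_i$ cells of diameter at most $r=4\Delta+2k$.

We may assume that $\varepsilon\le\alpha$. Apply Theorem 1 with this $r$ and with $\varepsilon/2$. By [2], $W+1\le3$ with high probability. On these events, suppose that a tree of depth at most $D$ has weight at most $W+1/(Ar^6)$. Each of its cells that contains a nonexceptional vertex has at most $Ar^3$ vertices. Therefore
$$\alpha N\le\varepsilon N/2+Ar^3s_i .$$
For $k$ large in terms of $\alpha$ and $\varepsilon$, and $N$ large, this fails for every $\Delta$ in the stated range. Thus $W_D-W\ge1/(Ar^6)$, and $r\le(4+2k)\Delta$ gives the claim. ∎

These results show that the minimum Steiner tree has polynomial depth for every fixed positive fraction of terminals, but they do not identify the exponent. We do not expect $1/9$, $13/15$ or $5/3$ to be sharp. The Gibbs estimate (9) holds at all scales, and the restriction to $r$ below $N^{1/9}$ enters only through Lemma 5, which pays for the entropy and for opening the cycles. Whether the growth is exactly cubic, and the depth of order $N^{1/3}$, for every $\alpha<1$ remains open. The proofs also use the independence of the edges, so they do not cover the fixed degree and scale-free graphs studied in [1].

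---

[1] M. Bayati, C. Borgs, A. Braunstein, J. Chayes, A. Ramezanpour and R. Zecchina, Phys. Rev. Lett. **101**, 037208 (2008).

[2] A. M. Frieze, Discrete Appl. Math. **10**, 47 (1985).

[3] L. Addario-Berry, N. Broutin and B. Reed, Random Struct. Algorithms **35**, 323 (2009).

[4] L. Addario-Berry, N. Broutin, C. Goldschmidt and G. Miermont, Ann. Probab. **45**, 3075 (2017).

[5] L. Addario-Berry, *The local weak limit of the minimum spanning tree of the complete graph*, arXiv:1301.1667.

[6] A. Nachmias and P. Tang, *The wired minimal spanning forest on the Poisson-weighted infinite tree*, arXiv:2207.09305.

[7] L. Makowiec, *Fixed forests in the minimum spanning tree and cubic volume growth*, arXiv:2608.10654.

[8] B. Bollobás, D. Gamarnik, O. Riordan and B. Sudakov, Combinatorica **24**, 187 (2004).

[9] O. Angel, A. D. Flaxman and D. B. Wilson, Combinatorica **32**, 1 (2012); arXiv:0810.4908.

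[10] N. Read, *Minimum spanning trees and random resistor networks in d dimensions*, arXiv:cond-mat/0504268.

[11] D. Aldous and J. M. Steele, *The objective method*, in *Probability on Discrete Structures* (Springer, 2004).

[12] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Chapter 4.

[13] S. Janson, Combin. Probab. Comput. **8**, 347 (1999).
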